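\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\allowdisplaybreaks

\newcommand{\1}[1]{{\mathbf{1}\mkern -1.5mu}{\{#1\}}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\IP}{{\mathbb P}}
\newcommand{\IE}{{\mathbb E}}

\title{On the precision of almost sure laws for $M/G/\infty$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y_t$ be the number of customers in an $M/G/\infty$ queue with an
arbitrary service time~$S$, and let $g\geq 1$ be nondecreasing. We prove
that two copies of the queue can be coupled so that $Y'_t\geq Y_t+g(t)$
for all large~$t$ if and only if
$\int_1^\infty g(t)^2/\IE[(S\wedge t)^2]\,dt<\infty$. This test decides
whether every almost sure asymptotic lower bound for~$Y$ can be raised
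by~$g$. We also find, up to absolute constants, the least probability with
which the inequality fails after a given time. If~$S$ has an eventually
nonincreasing density and the integral converges for $g\equiv1$, one can
even have $Y'_t=Y_t+1$ for all large~$t$. For a certain bounded
non-monotone density, this last property undergoes a phase transition in
the arrival rate.
\\[.3cm]\textbf{Keywords:} infinite-server queue, heavy tails, coupling,
integral test
\\[.3cm]\textbf{AMS 2020 subject classifications:}
60K25, 60G55, 60G30
\end{abstract}

This note concerns the $M/G/\infty$ queue: arrivals form a Poisson process
of rate $\lambda>0$, nobody waits, and each customer stays for an
independent copy of a nonnegative random variable~$S$. Throughout, $S$ is
a.s.\ finite, $\IP[S>0]>0$, and the queue starts empty. We write~$Y_t$ for
the number of customers present at time~$t$, and put
\[
 m(t)=\IE Y_t=\lambda\IE(S\wedge t),
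 \qquad V(t)=\IE\big[(S\wedge t)^2\big].
\]
Observe that $V(t)$ is nondecreasing and $V(t)/t^2$ is nonincreasing.

The interesting case is $\IE S=\infty$. Popov~\cite{Pop24} proved that a.s.
\begin{equation}
\label{eq_Popov}
 \liminf_{t\to\infty}Y_t=k_0:=\min\Big\{k\in\Z_+:
 \int_0^\infty m(t)^k e^{-m(t)}\,dt=\infty\Big\}.
\end{equation}
When $k_0<\infty$, this law is accurate to a single customer: it holds
for~$Y$ and fails for $Y\pm1$. When $k_0=\infty$, the result
of~\cite{Pop24} is much coarser: it is a sufficient condition for having
$Y_t\geq qm(t)$ eventually, where $q\in(0,1)$ (see~\cite{MPW26} for an
application to exclusion processes). One may therefore ask how accurate an
almost sure law for a transient queue can be. We show that there is a
limit to this accuracy, whatever form the law takes, and we identify it.

By a \emph{coupling} we mean a pair $(Y,Y')$ of processes, each having the
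law of~$Y$. For a nondecreasing $g:(0,\infty)\to[1,\infty)$ and $T>0$, let
\[
 I_g(T)=\int_T^\infty\frac{g(t)^2}{\lambda V(t)}\,dt,
 \qquad
 \delta_g(T)=\inf\IP\big[Y'_t<Y_t+g(t)\text{ for some }t\geq T\big],
\]
where the infimum is over all couplings.

\begin{theorem}
\label{t_main}
For every service time distribution, every $\lambda,T>0$ and every
nondecreasing $g\geq1$,
\begin{equation}
\label{eq_two_sided}
 \tfrac1{12}\min\big\{1,I_g(T)^{1/2}\big\}
 \leq\delta_g(T)\leq 50\,I_g(T)^{1/2}.
\end{equation}
Moreover, the following dichotomy holds.
\begin{itemize}
\item[(i)] If $I_g(1)<\infty$, then there is a coupling such that a.s.
\begin{equation}
\label{eq_dominate}
 Y'_t\geq Y_t+g(t)\quad\text{for all large }t.
\end{equation}
\item[(ii)] If $I_g(1)=\infty$, then there are deterministic functions
$w_k\geq0$, supported on bounded intervals which move off to infinity,
such that $\int w_kg\,dt=1$ and
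\begin{equation}
\label{eq_law}
 \lim_{k\to\infty}\int w_k(t)\big(Y_t-m(t)\big)\,dt=0\quad\text{a.s.}
\end{equation}
In particular, \eqref{eq_dominate} has probability~$0$ under every coupling.
\end{itemize}
\end{theorem}

To see how this answers the question, call a property of paths an
\emph{asymptotic lower bound} if it is preserved when a path is replaced by
one that is eventually at least as large. In case~(i), every asymptotic
lower bound that holds a.s.\ for~$Y$ also holds a.s.\ for $Y-g$. In
case~(ii), the bound $\liminf_k\int w_k(Y_t-m(t))\,dt\geq0$ holds a.s., and
it fails for $Y-\varepsilon g$ for every $\varepsilon>0$. (We do not claim
that a bound of the pointwise form $Y_t\geq h(t)$ achieves this accuracy.)
In case~(i) it also follows that, for \emph{every} deterministic
function~$h$,
\[
 \liminf_{t\to\infty}\frac{Y_t-h(t)}{g(t)}\in\{-\infty,+\infty\}
 \quad\text{a.s.},
\]
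because this quantity has the same law for~$Y$ and~$Y'$, and is larger by
at least~$1$ for~$Y'$. So, if $\int_1^\infty dt/V(t)<\infty$, no choice of
a moving level gives a finite limit as in~\eqref{eq_Popov}.

Let us comment on related work before turning to the proof. Fluctuations
of heavy-tailed infinite-server queues have been studied in distribution,
see e.g.~\cite{IJB16}. The results closest to ours concern another model:
Peres and Sly~\cite{PS14} showed that, if the points of~$\Z$ receive
independent symmetric $\alpha$-stable displacements, then the deletion of
one point can be detected precisely when $\alpha\geq1$. Detection by linear
statistics of small variance, which we use for~(ii), is the method
of~\cite{GP17,HS13}. The idea of hiding a perturbation by randomising its
position and bounding a second moment comes from~\cite{ACHZ08,BP13,PS14}.
Also, for $g\equiv1$ our integral is the one in Shepp's recurrence
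criterion for symmetric unimodal random walks~\cite{She62}.
Theorem~\ref{t_main} requires no regularity of~$S$, and it allows a growing
gap. To obtain it, we hide the extra customers among service times of all
orders of magnitude at once, by a recursion which resembles the series and
parallel laws for electrical networks.

We need some notation. As in~\cite{Pop24}, a customer who arrives at
time~$s$ and has service time~$u$ is a point $(s,u)\in\R_+^2$, and the
customers form a Poisson process~$\Pi$ with intensity
$\mu=\lambda\,ds\times\IP[S\in du]$. All configurations~$\omega$ below have
finitely many points in each strip $[0,t]\times\R_+$. We put
\[
 y_t(\omega)=\#\{(s,u)\in\omega: s\leq t<s+u\},
\]
so that $Y_t=y_t(\Pi)$. Let~$\zeta$ be a point process whose $k$th
factorial moment measure has a density~$r_k$ with respect
to~$\mu^{\otimes k}$, for every $k\geq1$. For $z>0$ define
\[
 K_z(\zeta)=1+\sum_{k\geq1}\frac{z^k}{k!}\|r_k\|^2,
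\]
the norm being that of $L^2(\mu^{\otimes k})$. For example, a single point
with law $\mu(\,\cdot\cap Q)/\mu(Q)$ has $K_z=1+z/\mu(Q)$.

We will use three rules. If $\zeta_1,\zeta_2,\ldots$ are independent and
are carried by disjoint deterministic sets, then
\begin{equation}
\label{eq_series}
 K_z\Big(\sum_i\zeta_i\Big)=\prod_iK_z(\zeta_i).
\end{equation}
If $\zeta^{(n)}$ is the sum of~$n$ independent copies of~$\zeta$, then
\begin{equation}
\label{eq_copies}
 K_1(\zeta^{(n)})\leq K_n(\zeta)^n.
\end{equation}
Indeed, the $k$th density of a sum of independent processes is a sum of
products of their densities, with one term for each assignment of the~$k$
points to the summands. In~\eqref{eq_series} at most one term is nonzero.
In~\eqref{eq_copies} there are~$n^k$ terms, so the square of their sum is
at most~$n^k$ times the sum of their squares. It remains to integrate and
sum over~$k$. Finally, if $\zeta_1,\zeta_2$ are carried by disjoint sets
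and~$\zeta$ is their mixture with weights $p$ and $1-p$, then directly from
the definition
\begin{equation}
\label{eq_parallel}
 K_z(\zeta)-1=p^2\big(K_z(\zeta_1)-1\big)+(1-p)^2\big(K_z(\zeta_2)-1\big).
\end{equation}

\begin{lemma}
\label{l_hide}
Let $\zeta$ be independent of~$\Pi$, with $K:=K_1(\zeta)<\infty$. Then the
total variation distance between the laws of $\Pi+\zeta$ and~$\Pi$ is at
most $(K-1)^{1/2}$. Also, on an extension of the probability space there
is a copy~$\Pi'$ of~$\Pi$ such that a.s.\ $y_t(\Pi')=y_t(\Pi)+y_t(\zeta)$
for all large~$t$.
\end{lemma}

\begin{proof}
We use the Fock space isometry (see Chapter~18 of~\cite{LP17}) in an
elementary form. For a measurable $v:\R_+^2\to[-1,0]$ vanishing outside a
strip, let $e_v(\omega)=\prod_{x\in\omega}(1+v(x))$. Then
$\IE e_v(\Pi)=e^{\mu(v)}$ and $e_ve_{v'}=e_{v+v'+vv'}$. Hence, with $r_0=1$,
\begin{align*}
 \IE\, e_v(\Pi)e_{v'}(\Pi)
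 &=e^{\mu(v)+\mu(v')}\sum_{k\geq0}\frac{\langle v,v'\rangle^k}{k!},\\
 \IE\, e_v(\Pi+\zeta)
 &=e^{\mu(v)}\sum_{k\geq0}\frac{\langle r_k,v^{\otimes k}\rangle}{k!};
\end{align*}
the last series converges absolutely since $K<\infty$. For a finite linear
combination $\Phi=\sum_i\alpha_ie_{v_i}$, put
$\varphi_k=\sum_i\alpha_ie^{\mu(v_i)}v_i^{\otimes k}$. We obtain
\[
 \IE\Phi(\Pi)^2=\sum_{k\geq0}\frac{\|\varphi_k\|^2}{k!},\qquad
 \IE\Phi(\Pi+\zeta)-\IE\Phi(\Pi)
 =\sum_{k\geq1}\frac{\langle r_k,\varphi_k\rangle}{k!},
\]
and so, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq_chi}
 \big(\IE\Phi(\Pi+\zeta)-\IE\Phi(\Pi)\big)^2\leq(K-1)\,\IE\Phi(\Pi)^2.
\end{equation}
These functions~$\Phi$ form an algebra of bounded functions which contains
the constants and generates the $\sigma$-field. They are therefore dense
in~$L^2$ of the sum of the two laws, and~\eqref{eq_chi} extends to
indicators. This proves the first claim, and shows that the law of
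$\Pi+\zeta$ is absolutely continuous with respect to that of~$\Pi$.

Now view a configuration as the sequence of its restrictions to the sets
$[k,k+1)\times\R_+$. By Kolmogorov's zero--one law and absolute continuity,
the two laws agree on the tail $\sigma$-field. Goldstein's theorem
(\cite{Gol79}; see also Chapter~4 of~\cite{Tho00}) states that two random
sequences in a standard Borel space whose laws agree on the tail
$\sigma$-field can be coupled so as to coincide from some a.s.\ finite
index on. Thus we can construct a copy~$\Pi'$ of~$\Pi$ which differs from
$\Pi+\zeta$ by finitely many customers, and all of these eventually leave.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}]
We begin with the lower bound and~(ii). For $s,t,u>0$, direct integration
gives
\[
 \int_s^{s+u}(x\wedge u)^{-3/2}\,dx\leq2(s\wedge u)^{-1/2},\qquad
 \int_{(t-u)^+}^t(x\wedge u)^{-1/2}\,dx\leq2(t\wedge u)^{1/2}.
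\]
Let $w\geq0$ be bounded and have bounded support. By these bounds and the
Cauchy--Schwarz inequality, we have the Hardy-type estimate
\begin{align*}
 \int_0^\infty\Big(\int_s^{s+u}w(t)\,dt\Big)^2ds
 &\leq\int_0^\infty 2(s\wedge u)^{-1/2}
   \int_s^{s+u}w(t)^2(t\wedge u)^{3/2}\,dt\,ds\\
 &\leq4\int_0^\infty w(t)^2(t\wedge u)^2\,dt.
\end{align*}
Since $\int w(t)Y_t\,dt=\sum_{(s,u)\in\Pi}\int_s^{s+u}w(t)\,dt$, it follows
that
\begin{equation}
\label{eq_var}
 \operatorname{Var}\int w(t)Y_t\,dt\leq4\lambda\int w(t)^2V(t)\,dt.
\end{equation}

For $T<T'<\infty$, take
\begin{equation}
\label{eq_weights}
 I=\int_T^{T'}\frac{g(t)^2}{\lambda V(t)}\,dt,\qquad
 w(t)=\frac{g(t)}{\lambda IV(t)}\1{T\leq t\leq T'}.
\end{equation}
Then $\int wg\,dt=1$, and $X=\int w(t)(Y_t-m(t))\,dt$ satisfies
$\IE X^2\leq4/I$ by~\eqref{eq_var}. Given a coupling, define~$X'$ from~$Y'$
in the same way. If $Y'\geq Y+g$ on $[T,\infty)$, then $X'\geq X+1$.
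Therefore, for every~$x$,
\[
 \delta_g(T)\geq\IP[X\geq x]-\IP[X'\geq x+1]=\IP[x\leq X<x+1].
\]
By Chebyshev's inequality $\IP[|X|<4I^{-1/2}]\geq3/4$, so for some~$x$ the
right-hand side is at least
$\frac34(1+8I^{-1/2})^{-1}\geq\frac1{12}\min\{1,I^{1/2}\}$. Letting
$T'\to\infty$ gives the lower bound in~\eqref{eq_two_sided}. If
$I_g(1)=\infty$, cut $[1,\infty)$ into consecutive intervals such that
$I=2^k$ for the $k$th one, and define~$w_k$ by~\eqref{eq_weights}. The
corresponding variables satisfy $\sum_k\IE X_k^2<\infty$, which
gives~\eqref{eq_law}. Under any coupling we then have $X'_k-X_k\to0$ a.s.,
whereas~\eqref{eq_dominate} would give $X'_k-X_k\geq1$ for all large~$k$.
This proves~(ii).

We pass to the upper bound. Replacing $\lambda,S,g(t)$ by
$\lambda T,S/T,g(Tt)$, we may take $T=1$. We may also assume that
$I_g(1)\leq2^{-10}$, since otherwise there is nothing to prove. Our aim is
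to construct a point process~$\zeta$ such that
\begin{equation}
\label{eq_aim}
 y_t(\zeta)\geq g(t)\text{ for all }t\geq1,
 \qquad K_1(\zeta)\leq1+2^{11}I_g(1).
\end{equation}

Fix an integer $M\geq1$ with $4^{1-M}\leq V(1)/2$. For $n\geq0$, let
$B_n=[2^n,2^{n+1})$ and $g_n=\lceil g(2^{n+1})\rceil$. To each dyadic
interval $J=[x,x+2^j)\subset B_n$ with $-M\leq j\leq n$ we attach the cell
\[
 Q_J=\begin{cases}
 [x-2^{j-1},x)\times(2^{j+1},2^{j+2}], & \text{if }j<n,\\
 [2^{n-1},2^n)\times(2^{n+1},\infty), & \text{if }j=n.
 \end{cases}
\]
A customer in~$Q_J$ is present throughout~$J$. All the cells, for all~$n$,
are disjoint. Indeed, two cells of the first kind have disjoint service
ranges if their values of~$j$ differ, and disjoint arrival ranges
otherwise. Any other cell whose service range meets that of~$Q_{B_n}$ is
either $Q_{B_{n'}}$ with $n'<n$, or has all its arrival times in
$[2^n,\infty)$.

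Fix~$n$, and write $L_j=\mu(Q_J)$ for $J\subset B_n$ of length~$2^j$. Then
\begin{align*}
 \Lambda_n&:=\sum_{j=-M}^n2^{j-n}L_j\\
 &=\lambda2^{-n-1}\Big(\sum_{j=-M}^{n-1}4^j\,\IP[2^{j+1}<S\leq2^{j+2}]
   +4^n\,\IP[S>2^{n+1}]\Big)\\
 &\geq\lambda2^{-n-5}\,\IE\big[(S\wedge2^{n+1})^2;\,S>2^{1-M}\big]
 \;\geq\;\lambda2^{-n-6}V(2^{n+1}).
\end{align*}
On $B_{n+1}$ we have $g\geq g_n/2$ and $V\leq4V(2^{n+1})$. Consequently,
\begin{equation}
\label{eq_sum}
 \sum_{n\geq0}\frac{g_n^2}{\Lambda_n}\leq2^9I_g(1)\leq\frac12.
\end{equation}

Put $z=g_n$, and define
\[
 c_{-M-1}=0,\qquad c_j=\frac{L_j}{z}+\frac{c_{j-1}^2}{2c_{j-1}+1}
 \quad(-M\leq j\leq n).
\]
We claim that, if $c_j>0$, then for each dyadic $J\subset B_n$ of
length~$2^j$ there is a finite point process~$\zeta_J$, carried by the
cells of the dyadic subintervals of~$J$, such that $y_t(\zeta_J)\geq1$
on~$J$ and $K_z(\zeta_J)=1+1/c_j$. We argue by induction on~$j$. Denote
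the two terms in the definition of~$c_j$ by~$c'$ and~$c''$. If $c'>0$, we
can cover~$J$ by one customer chosen from~$Q_J$ according to~$\mu$, and
this gives $K_z-1=1/c'$. If $c''>0$, we can cover the two halves of~$J$
independently, and by~\eqref{eq_series} this gives
$K_z-1=(1+1/c_{j-1})^2-1=1/c''$. Choose between the two options with
probabilities $c'/c_j$ and $c''/c_j$. By~\eqref{eq_parallel}, the result
has $K_z-1=1/c_j$, as claimed.

Since $x^2/(2x+1)\geq x/2-1/4$ for $x\geq0$, we have
\[
 c_j+\tfrac12\geq\frac{L_j}{z}+\tfrac12\big(c_{j-1}+\tfrac12\big).
\]
Iterating, we get $c_n\geq\Lambda_n/g_n-1/2\geq\Lambda_n/(2g_n)$, because
$\Lambda_n\geq g_n$ by~\eqref{eq_sum}. Let~$\zeta$ consist of~$g_n$ copies
of~$\zeta_{B_n}$ for each $n\geq0$, all independent of each other and
of~$\Pi$. Then $y_t(\zeta)\geq g_n\geq g(t)$ on~$B_n$, and, by
\eqref{eq_series}, \eqref{eq_copies} and~\eqref{eq_sum},
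\[
 K_1(\zeta)\leq\prod_{n\geq0}\Big(1+\frac{2g_n}{\Lambda_n}\Big)^{g_n}
 \leq\exp\big(2^{10}I_g(1)\big)\leq1+2^{11}I_g(1).
\]
This is~\eqref{eq_aim}. By Lemma~\ref{l_hide}, there is a copy of~$\Pi$
which equals $\Pi+\zeta$ outside an event of probability at most
$(2^{11}I_g(1))^{1/2}$, and the upper bound in~\eqref{eq_two_sided}
follows. For~(i), choose~$T$ so large that $I_g(T)\leq2^{-10}$, make the
same construction, and apply the second part of Lemma~\ref{l_hide}.
\end{proof}

Here are two examples. If $\IP[S>t]\asymp t^{-\alpha}$ with $0<\alpha<1$,
then $m(t)\asymp t^{1-\alpha}$ and $V(t)\asymp t^{2-\alpha}$. So, one copy
of the queue can eventually stay ahead of another by
$t^{(1-\alpha)/2}(\ln t)^{-\gamma}$ if and only if $\gamma>1/2$. Next,
suppose that $\IP[S>t]\asymp t^{-1}(\ln t)^\kappa$ with $\kappa>0$. Then
$m(t)\asymp(\ln t)^{\kappa+1}$, the queue is transient, and
$V(t)\asymp t(\ln t)^\kappa$. A gap of $(\ln t)^\gamma$, where
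$\gamma\geq0$, can be maintained if and only if $\kappa>1+2\gamma$. In
particular, for $\kappa\leq1$ the law~\eqref{eq_law} with $g\equiv1$ still
notices a single customer. Thus, in this family, the accuracy
of~\eqref{eq_Popov} survives in the transient regime up to
$m(t)\asymp\ln^2t$, and no further.

Theorem~\ref{t_main} leaves open whether~$Y$ and $Y+1$ could be told apart
by an asymptotic property which is not monotone. We now exclude this under
a mild regularity assumption. For an integer $n\geq1$, let $d_n(T)$ be the
total variation distance between the laws of $(Y_t)_{t\geq T}$ and
$(Y_t+n)_{t\geq T}$. We write~$I_1$ for~$I_g$ with $g\equiv1$. From now on,
$c$ and~$C$ are positive absolute constants which may change from line to
line.

\begin{theorem}
\label{t_shift}
Suppose that, for some $u_0\geq0$, the law of~$S$ has a nonincreasing
density on $(u_0,\infty)$. Then, for all $n\geq1$ and all $T>0$ with
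$V(T)\geq4u_0^2$,
\begin{equation}
\label{eq_TV}
 \tfrac1{12}\min\big\{1,nI_1(T)^{1/2}\big\}\leq d_n(T)\leq CnI_1(T)^{1/2}.
\end{equation}
A coupling such that a.s.\ $Y'_t=Y_t+n$ for all large~$t$ exists if and
only if $\int_1^\infty dt/V(t)<\infty$.
\end{theorem}

\begin{proof}
The lower bound and the ``only if'' part follow from Theorem~\ref{t_main}
with $g\equiv n$. For the rest, we may assume that $n^2I_1(T)$ is less than
a small absolute constant. Indeed, the upper bound is trivial otherwise,
and for the coupling we are free to take~$T$ large (note that
$V(T)\to\infty$ when the integral converges). We will construct a pair of
point processes $(\zeta^+,\zeta^-)$ with
\begin{equation}
\label{eq_aim2}
 y_t(\zeta^+)=y_t(\zeta^-)+1\text{ for all }t\geq T,\qquad
 K_n(\zeta^\pm)\leq\exp\big(CnI_1(T)\big).
\end{equation}
This is enough. Take~$n$ independent copies of the pair, independent
of~$\Pi$, and add to~$\Pi$ either all the copies of~$\zeta^+$ or all the
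copies of~$\zeta^-$. The two resulting queues differ by exactly~$n$ on
$[T,\infty)$. By~\eqref{eq_copies} and Lemma~\ref{l_hide}, each of them is
within total variation distance $CnI_1(T)^{1/2}$ of~$Y$, and each
eventually coincides with a copy of~$Y$.

The process~$\zeta^+$ will be a chain of customers, each arriving before
the previous one leaves, and~$\zeta^-$ will pair each departure in the
chain with the arrival of the next customer. Let $f(r)$ be the density
of~$S$ at $u_0+r$, and put
\[
 G(t)=\int_t^\infty f(r)\,dr,\qquad
 W(t)=\int_0^\infty(r\wedge t)^2f(r)\,dr=2\int_0^trG(r)\,dr.
\]
Since $V\leq2u_0^2+2W$, we have $W\geq V/4$ on $[T,\infty)$. We work with
the intensity $\lambda f(u)\,ds\,du$ in place of~$\mu$, and add~$u_0$ to
all service times at the end. This preserves~\eqref{eq_aim2},
because~$\zeta^+$ and~$\zeta^-$ will have the same departure times.

First we choose the scales. Call $t>0$ \emph{good} if
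$t^2G(t)\geq W(t)/8$. The set of good points is closed in $(0,\infty)$ and
contains all small~$t$. On an interval without good points we have
$tW'(t)<W(t)/4$, so $t^{-1/4}W(t)$ decreases there. As
$\int_T^\infty dt/W(t)<\infty$, there are arbitrarily large good points.
Let~$t_0$ be the largest good point in $(0,T]$, and let $t_{i+1}$ be the
smallest good point in $[4t_i,\infty)$. Using also $W(4t)\leq16W(t)$, we
obtain
\begin{equation}
\label{eq_flat}
 W(t)\geq\tfrac1{16}(t/t_{i+1})^{1/4}\,W(t_{i+1})
 \quad\text{for }t_i\leq t\leq t_{i+1}.
\end{equation}
Put $\varepsilon_i=t_i/(\lambda W(t_i))$. We have $t_0/W(t_0)\leq T/W(T)$
and $t_1>T$, and $t/W(t)\leq4\int_t^{2t}dx/W(x)$ for all~$t$. Hence
\begin{equation}
\label{eq_eps}
 \sum_{i\geq0}\varepsilon_i\leq8\int_T^\infty\frac{dt}{\lambda W(t)}
 \leq32I_1(T).
\end{equation}

The chain is built in independent stages $i=0,1,\ldots$ In stage~$i$, write
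$a=t_i$, $b=t_{i+1}$, and
\[
 Z=\int_a^\infty(r\wedge b)f(r)\,dr,\qquad p(r)=Z^{-1}(r\wedge b)f(r).
\]
Take independent random variables: $A_0$ uniform on $[a/2,a]$;
$R_0,R_1,\ldots$ with density~$p$ on $(a,\infty)$; and $U_0,U_1,\ldots$
uniform on $[0,1/32]$. Let
\[
 N=\min\{k:R_k>b\},\qquad A_{k+1}=A_k+U_kR_k\quad(k<N),\qquad D_i=R_N.
\]
We call $(N,A_0,(R_k,U_k)_{k<N})$ the \emph{walk} of stage~$i$. The
variable~$D_i$ is independent of the walk, and has density $f/G(b)$ on
$(b,\infty)$. Since~$b$ is good,
\[
 \IE(A_N-A_0)=\frac{\int_a^br^2f(r)\,dr}{64\,bG(b)}\leq\frac b8.
\]
As $A_0\leq b/4$, the event $\{A_N<b/2\}$ has probability at least~$1/2$.
We condition the walk on this event, and define
\begin{align*}
 \zeta_i^+&=\big\{(A_k,R_k):k<N\big\}\cup\big\{(A_N,D_i-A_N)\big\},\\
 \zeta_i^-&=\big\{(A_0,D_{i-1}-A_0)\big\}
   \cup\big\{(A_{k+1},(1-U_k)R_k):k<N\big\},
\end{align*}
where the initial point $(A_0,D_{i-1}-A_0)$ is omitted if $i=0$. Let
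$\zeta^\pm=\sum_i\zeta_i^\pm$. These two processes have the same departure
times. They also have the same arrival times, except for the first arrival
of~$\zeta^+$, which occurs by time $t_0\leq T$. This gives the first part
of~\eqref{eq_aim2}. The arrivals of~$\zeta_i^\pm$ lie in
$[t_i/2,t_{i+1}/2)$. Also, all the walks and all the~$D_i$ are independent,
so the~$\zeta_i^+$ are independent, and so are the~$\zeta_i^-$. In view
of~\eqref{eq_series}, \eqref{eq_eps} and the smallness of $nI_1(T)$, it
remains to prove that the densities~$r_k$ of~$\zeta_i^\pm$ satisfy
\begin{equation}
\label{eq_stage}
 \frac{\|r_k\|^2}{k!}\leq\big(C(\varepsilon_i+\varepsilon_{i+1})\big)^k,
 \qquad k\geq1.
\end{equation}

For this we need a renewal estimate. Let~$\nu_h$ be the uniform density on
$[0,h]$, and let $\sigma=\int_a^bp(r)\nu_{r/32}\,dr$ be the (defective)
step density of the unconditioned walk. Put
$H_h=\sum_{k\geq0}\sigma^{*k}*\nu_h$. We claim that
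\begin{equation}
\label{eq_renewal}
 \int H_h(x)^2\,dx\leq\frac{CZ^2b}{W(b)^2}\quad\text{for all }h\geq a/32.
\end{equation}
For $\theta>0$ and $x=\theta h$, the Fourier transform of~$\nu_h$ satisfies
\[
 \operatorname{Re}\big(1-\hat\nu_h(\theta)\big)
 -\operatorname{Im}\big(1-\hat\nu_h(\theta)\big)
 =1-\frac{\sin x}x+\frac{1-\cos x}x\geq c(x\wedge1).
\]
Therefore $Z|1-\hat\sigma(\theta)|\geq c\,\psi(\theta)$, where
\[
 \psi(\theta)=bG(b)+\int_a^brf(r)(r\theta\wedge1)\,dr.
\]
Since~$b$ is good, $\psi\geq W(b)/(8b)$ everywhere. Since~$a$ is good, we
have $\int_0^ar^2f(r)\,dr\leq\frac78W(a)$, and so for $a\leq t\leq b$
\[
 \psi(1/t)\geq\frac1t\int_a^\infty(r\wedge t)^2f(r)\,dr\geq\frac{W(t)}{8t}.
\]
For $\theta\geq1/a$ we use $\psi(\theta)\geq\psi(1/a)$ and
$|\hat\nu_h(\theta)|\leq64/(a\theta)$. Now apply Plancherel's identity to
$\hat H_h=\hat\nu_h/(1-\hat\sigma)$, and split the integral at~$1/b$
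and~$1/a$. This yields
\[
 \int H_h(x)^2\,dx\leq CZ^2\Big(\frac b{W(b)^2}
 +\int_a^b\frac{dt}{W(t)^2}+\frac a{W(a)^2}\Big),
\]
and~\eqref{eq_renewal} follows from~\eqref{eq_flat}. Observe also that
\begin{equation}
\label{eq_marks}
 \int_{\{f>0\}}\frac{p(u)^2}{\lambda f(u)}\,du=\frac{W(b)}{\lambda Z^2},
\end{equation}
and that the product of the right-hand sides of~\eqref{eq_renewal}
and~\eqref{eq_marks} is $C\varepsilon_{i+1}$.

Let~$\rho_k$ be the Lebesgue density of the $k$th factorial moment measure
of the process in question, at points $(s_1,u_1),\ldots,(s_k,u_k)$. Then
\begin{equation}
\label{eq_ordered}
 \frac{\|r_k\|^2}{k!}=\int_{s_1<\cdots<s_k<b/2}\rho_k^2\,
 \prod_{j=1}^k\frac{ds_j\,du_j}{\lambda f(u_j)}
\end{equation}
(the bounds below show that $\rho_k=0$ if some $f(u_j)=0$). On this domain
we may compute~$\rho_k$ for the unconditioned walk, at the price of a
factor~$2$.

Consider~$\zeta_i^+$. A customer arriving at $s<b/2$ has service density
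\[
 p(u)\1{a<u\leq b}+p(s+u)\1{s+u>b}\leq3p(u)\1{u>a},
\]
because~$f$ is nonincreasing and the second term requires $u>b/2$. After a
point $(s,u)$ which is not the final one, the later arrivals have intensity
$H_{u/32}(\,\cdot-s)$. By the Markov property,
\[
 \rho_k\leq2H_{a/2}(s_1-a/2)\prod_{j=2}^kH_{u_{j-1}/32}(s_j-s_{j-1})
 \prod_{j=1}^k3p(u_j)\1{u_j>a}.
\]
Insert this into~\eqref{eq_ordered}, and integrate first over
$s_k,\ldots,s_1$ using~\eqref{eq_renewal}, and then over the~$u_j$
using~\eqref{eq_marks}. We get the bound $(C\varepsilon_{i+1})^k$.

Consider now~$\zeta_i^-$. On $\{R_0\leq b\}$, the pair
$(U_0R_0,(1-U_0)R_0)$ has, at $(x,u)$, the density
\[
 \frac{32}Zf(x+u)\1{0\leq x\leq u/31,\ a<x+u\leq b}
 \leq2p(u)\nu_{u/31}(x)\1{u/31\geq a/32}.
\]
So, given the history up to an arrival at~$s'$, the later points $(s,u)$
have intensity at most
\[
 \chi(s';s,u)=2p(u)H_{u/31}(s-s')\1{u/31\geq a/32}.
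\]
It follows that
\[
 \rho_k\leq2\big(\chi_0(s_1,u_1)+\IE\chi(A_0;s_1,u_1)\big)
 \prod_{j=2}^k\chi(s_{j-1};s_j,u_j),
\]
where
\[
 \chi_0(s,u)=\frac{2f(s+u)}{aG(a)}\1{a/2\leq s\leq a,\ s+u>a}
\]
accounts for the initial point. In $L^2(ds\,du/(\lambda f(u)))$, the
squared norm of $\chi(s';\cdot,\cdot)$ is at most $C\varepsilon_{i+1}$
for every~$s'$, by~\eqref{eq_renewal} and~\eqref{eq_marks}. By convexity,
the same holds for its average over~$A_0$. As $f(s+u)\leq f(u)$ and~$a$ is
good, the squared norm of~$\chi_0$ is at most
$2/(\lambda aG(a))\leq16\varepsilon_i$. Integrating out the points
in~\eqref{eq_ordered} from last to first, we obtain~\eqref{eq_stage}, which
completes the proof.
\end{proof}

Monotonicity of the density cannot simply be dropped from
Theorem~\ref{t_shift}. In fact, for general bounded densities no criterion
involving only the law of~$S$ can exist, in contrast with
Theorem~\ref{t_main}. Let $\ell_0=0$ and $\ell_j=2^{j-1}$ for $j\geq1$, let
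$(p_j)_{j\geq0}$ be the probability vector proportional to $(j+1)^{-3}$,
and let~$S$ have the density
\begin{equation}
\label{eq_example}
 f(u)=\sum_{j\geq0}p_j\1{\ell_j<u<\ell_j+1}.
\end{equation}
Here $V(t)\geq t^2\IP[S>t]\asymp t^2/\ln^2t$, so that
$\int_1^\infty dt/V(t)<\infty$.

\begin{theorem}
\label{t_transition}
For the service density~\eqref{eq_example}, there is
$\lambda_c\in(0,\infty)$ such that a coupling with $Y'_t=Y_t+1$ for all
large~$t$ a.s.\ exists if $\lambda>\lambda_c$, and does not exist if
$\lambda<\lambda_c$.
\end{theorem}

A transition of a similar kind was found in~\cite{PS14} for Gaussian
perturbations of~$\Z^d$, $d\geq3$. For small~$\lambda$ we adapt the first
moment bound with square roots of likelihood ratios which is used for
planted matchings, see e.g.~\cite{DWXY23}.

\begin{proof}
If such a coupling exists for some~$\lambda$, it exists for all larger
rates, since we can add the same independent queue to both copies. So it
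suffices to treat large and small~$\lambda$. In this proof we describe a
customer by the time interval spent in the system.

Let $0=x_0<x_1<\cdots$ be a random walk whose steps equal~$\ell_j$ with
probability $q_j=p_j/(1-p_0)$, $j\geq1$, and let~$v_x$ be the probability
that it visits~$x$. For $|z|<1$ we have
$\sum_xv_xz^x=(1-\sum_jq_jz^{\ell_j})^{-1}$. If $|\arg z|=\theta\in(0,\pi]$,
choose $j(\theta)\geq1$ with $\ell_{j(\theta)}\theta\in(\pi/2,\pi]$; then
$\operatorname{Re}(1-\sum_jq_jz^{\ell_j})\geq q_{j(\theta)}$. As
$j(\theta)\leq1+\log_2(\pi/\theta)$, Parseval's identity gives
\[
 \Gamma:=\sum_{x\geq0}v_x^2
 \leq\frac1\pi\int_0^\pi q_{j(\theta)}^{-2}\,d\theta<\infty.
\]
Given the walk, choose independently~$a_i$ uniform on $(x_i,x_i+\frac12)$
and~$b_i$ uniform on $(x_{i+1}+\frac12,x_{i+1}+1)$. Let~$\zeta^+$ consist
of the customers $[a_i,b_i)$ and~$\zeta^-$ of the customers
$[a_{i+1},b_i)$, $i\geq0$. Then $y_t(\zeta^+)=y_t(\zeta^-)+1$ for $t\geq1$.
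A step from~$x$ to $x+\ell_j$ puts a point of~$\zeta^+$ uniformly in a set
of $\mu$-measure $\lambda p_j/4$, and these sets are disjoint for distinct
pairs $(x,j)$. Similarly, a visit to $x>0$ puts a point of~$\zeta^-$
uniformly in a set of measure $\lambda p_0/4$, and these sets are disjoint
for distinct~$x$. By the Markov property of the walk,
\[
 K_1(\zeta^+)\leq\sum_{k\geq0}
 \Big(\Gamma\sum_{j\geq1}\frac{4q_j^2}{\lambda p_j}\Big)^k,\qquad
 K_1(\zeta^-)\leq\sum_{k\geq0}\Big(\frac{4\Gamma}{\lambda p_0}\Big)^k.
\]
Since $\sum_jq_j^2/p_j=1/(1-p_0)$, both series converge for
large~$\lambda$. Applying Lemma~\ref{l_hide} to~$\zeta^+$ and
to~$\zeta^-$, we obtain the coupling.

Now let $\beta=\int\sqrt{f(u)}\,du=\sum_j\sqrt{p_j}<\infty$, and assume
that $\lambda\beta^2<1$. To a sequence of distinct customers
$[s_0,e_0),\ldots,[s_k,e_k)$ assign the two weights
\[
 P_k=\prod_{i=1}^k\Big(\frac{f(e_i-s_{i-1})}{f(e_i-s_i)}\Big)^{1/2},\qquad
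 P'_k=\prod_{i=1}^k\Big(\frac{f(e_{i-1}-s_i)}{f(e_i-s_i)}\Big)^{1/2}.
\]
The expected sum of either weight over all such sequences in~$\Pi$ with
$s_0\leq M$ is its integral against
$\prod_{i=0}^k\lambda f(e_i-s_i)\,ds_i\,de_i$. Integrating from the last
customer to the first, we see that this is at most
$\lambda M(\lambda\beta^2)^k$, which is summable in~$k$. Hence, a.s., both
weights tend to~$0$ along every infinite sequence of distinct customers.

Suppose that the coupling exists, and extend it to a coupling of the
underlying Poisson processes $\Pi,\Pi'$. Almost surely, no two events in
the same queue are simultaneous, and $Y'=Y+1$ on $[T,\infty)$ for some~$T$.
So, after~$T$, the queues have the same arrival times and the same
departure times. Start from a customer $[a_0,b_0)$ of~$\Pi'$ present at
time~$T$. Then~$\Pi$ has a customer $[a_1,b_0)$. If $a_1\leq T$, stop;
otherwise~$\Pi'$ has a customer $[a_1,b_1)$, and we continue in the same
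way. Each customer has at most one predecessor in this procedure, and the
starting ones have none. Hence the resulting sequences are disjoint and
have no repetitions. Those that stop end at distinct customers of~$\Pi$
present at time~$T$. Since $Y'_T>Y_T$, one sequence is infinite.

For this sequence, compute~$P_k$ along the customers $[a_{i+1},b_i)$
of~$\Pi$, and~$P'_k$ along the customers $[a_i,b_i)$ of~$\Pi'$. The product
telescopes and, as $f\leq1$,
\[
 P_kP'_k=\Big(\frac{f(b_0-a_1)}{f(b_k-a_{k+1})}\Big)^{1/2}
 \geq f(b_0-a_1)^{1/2}>0\quad\text{for all }k.
\]
This is impossible, because both factors tend to~$0$.
\end{proof}

\end{document}
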